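# Near-optimal adaptive dynamic programming under Lyapunov function constraints without persistence of excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göhrt, Osinenko and Streif proposed an actor-critic scheme with a Lyapunov function constraint. Their convergence theorem assumes persistent excitation and concerns the optima of two surrogate problems. Here the excitation assumption is removed, and the guarantees refer to the original infinite-horizon problem. The model is assumed known, smooth and control-affine, with a strongly convex input cost and with nondegenerate state cost and Lyapunov decay rate. The critic is changed: it raises a lower bound on the value function at the current state and tests the Bellman inequality on a ball. Both update rules are Hessian-free and have constant gains, and the state always converges to the origin. If the critic class contains the value function and a static rank condition holds, the exact weights are reached in finite time. For initial states in a sublevel set of the value function, a suitable constraint slack and large gains, the total cost is nearly optimal whenever the class contains a lower bound that is nearly tight at the initial state and at finitely many fixed points. With polynomial critics, this gives a cost within any factor $1+\varepsilon$ of the optimum outside a subset of arbitrarily small measure, without assuming a differentiable value function.

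## I. Introduction

Let the plant be described by the control-affine model

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

and let a utility function $r\ge0$ define the optimal value function

$$H^*(x_0)=\inf_{u(\cdot)}\int_0^\infty r(x,u)\,dt,\qquad x(0)=x_0 . \tag{2}$$

In adaptive dynamic programming (ADP), a critic adapts an approximation $w^\top\varphi(x)$ of $H^*$ while an actor derives the input from it. Göhrt, Osinenko and Streif [1] constrain the actor by the decay condition of a known Lyapunov function. Their main theorem states that, under persistence of excitation, gradient rules with time-varying gains bring $u$ and $w$ into prescribed vicinities of the minimizers of the actor and critic problems. These minimizers are not related there to the solution of (2). Moreover, the excitation assumption fails on every bounded trajectory of finite cost (Section III).

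Other online schemes obtain ultimate boundedness for a continuously differentiable $H^*$, either under persistent excitation [2] or under a rank condition at extrapolation points that must hold along the evolving weights [3]. The recent work [4] uses the critic as a Lyapunov function and does not address optimality.

A second line of work computes lower bounds on $H^*$ from the Bellman inequality, which is convex in $w$ [5]–[7]. In continuous time, a good lower bound does not directly give a good controller, because the controller uses its gradient. The performance bounds in [8] and [9] require, respectively, a small $W^{1,\infty}$ error and a small two-sided residual on a whole region. For nonsmooth $H^*$, smooth feedbacks that are nearly optimal on average have been obtained by regularizing $H^*$ itself [10] and by offline learning [11].

This work keeps the Lyapunov constraint and the actor objective of [1] and changes the critic. Under Assumptions 1 and 2 below, and with no excitation condition, the following is proved.

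1. The state converges to the origin with finite cost for all gains and initial weights (Theorem 1).
2. If the critic class contains $H^*$ and the regressors at the chosen fixed points span the weight space, the exact weights are reached in finite time (Theorem 2(i)).
3. On a sublevel set of $H^*$, with suitable slack and gains, the total cost including the learning transient is at most $(1+C\delta^\theta)H^*(x_0)$ for small $\delta$. Here $\delta$ is a term inversely proportional to the critic gain plus the relative gap of one lower bound *at the initial state and the fixed points only*. If the gap is uniform, then $\theta=1$ (Theorem 2(ii)).
4. Polynomial critics achieve any factor $1+\varepsilon$ on this sublevel set, outside a subset of measure $\varepsilon$, even if $H^*$ is not differentiable (Theorem 3).

No earlier online actor-critic scheme with guarantee 3 or 4 is known to the author. Compared with [1], the price is Assumption 2 and the evaluation of the model away from the trajectory.

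Several ingredients are borrowed. Maximizing a lower bound anew at each state is the idea of discrete-time min-max ADP [12]. The multiplicative relaxation of the Bellman inequality follows [13], the comparison with a fixed weight follows online gradient descent [14], and the input projection is a min-norm construction [15]. Lemma 1 uses standard semiconcavity arguments [16], and Lemma 3 uses a Lax–Oleinik regularization in the spirit of [17].

Section II collects the assumptions and Section III formulates the problem. Section IV contains the update rules and the proofs. Examples are discussed in Section V.

## II. Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and the subscripts $x,u$ denote partial derivatives. The infimum in (2) is over locally square integrable inputs whose trajectories exist for all $t\ge0$. The first assumption is that of [1].

**Assumption 1.** There are a $C^1$ feedback $v$, a positive definite, radially unbounded $C^2$ function $V$, and a positive definite $C^1$ function $k$ such that $z(x,v(x))\le0$ for all $x$, where

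$$z(x,u):=V_x^\top(f+gu)+k .$$

**Assumption 2.** The utility is $r=q(x)+p(u)$. The functions $f,g,q,p$ are $C^3$, and $f,v,q,p$ vanish at the origin. For some $m_1,c_0>0$,

$$p\ge0,\qquad p_{uu}\succeq m_1I,\qquad q(x),\,k(x)\ge c_0\min\{\|x\|^2,1\}.$$

Both assumptions are in force throughout. Fix a ball $X=\{\|x\|\le R\}$ and put

$$\ell:=\inf_{\partial X}H^*,\qquad \Omega:=\{H^*<\ell\},\qquad h(x,\pi):=\min_u\{\pi^\top(f+gu)+r\}.$$

The *problem data* are $f,g,q,p,V,v,k$ and $X$. Assumption 2 gives

$$\|x\|^2+\|f+gu\|^2\le C\,r(x,u),\qquad x\in X,\ u\in\mathbb R^m. \tag{3}$$

The following known facts are used.

- **(F1)** Along every trajectory, $H^*(x(t))+\int_0^tr$ is nondecreasing. Along an $\varepsilon$-optimal one, it is at most $H^*(x(0))+\varepsilon$.
- **(F2)** If $(f_x(0),g(0))$ is stabilizable, then under Assumption 2 the equation $h(x,U_x)=0$ has a $C^2$ solution near the origin with $U(0)=0$, $U_x(0)=0$ and $U_{xx}(0)\succ0$ [18], [19].
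- **(F3)** If $\Phi$ is proper, convex and lower semicontinuous and $F$ is locally Lipschitz, then $\dot\xi\in F(\xi,t)-\partial\Phi(\xi)$ has a unique local Lipschitz solution from each point of the domain of $\partial\Phi$ [20, Ch. III].
- **(F4)** A locally semiconcave function has a second-order expansion almost everywhere (Alexandrov's theorem, see [16]).

The critic is $\hat J(x,w)=w^\top\varphi(x)$, where $\varphi\in C^2(\mathbb R^n;\mathbb R^d)$, $\varphi(0)=0$ and $\varphi_x(0)=0$. The weights lie in a compact convex set $\mathcal W\ni0$. Let $L\ge1$ satisfy

$$\|\hat J_x(x,w)\|\le L\|x\|,\qquad \hat J_{xx}(x,w)\succeq-LI\qquad(x\in X,\ w\in\mathcal W). \tag{4}$$

Every compact $\mathcal W$ admits such an $L$. The Bellman error and its largest relative violation are

$$\Lambda(x,u,w):=\hat J_x^\top(f+gu)+r,\qquad 
\nu(w):=\sup_{\substack{y\in X,\ u\in\mathbb R^m\\ (y,u)\ne0}}\max\Big\{0,-\frac{\Lambda(y,u,w)}{r(y,u)}\Big\}.$$

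By (3), $\nu$ is a supremum of affine functions with bounded slopes. It is therefore convex and Lipschitz.

**Definition 1.** A weight $\bar w\in\mathcal W$ is a *certificate* if $\nu(\bar w)=0$. For $\eta\ge0$, it is *$\eta$-tight* on a set if $\hat J(\cdot,\bar w)\ge(1-\eta)H^*$ there.

Certificates occur only in the analysis. The controller does not need to know one.

## III. Problem statement

The excitation condition of [1] requires $\int_{t-T}^t\dot\varphi\dot\varphi^\top d\tau\succeq\delta_1I$ for all $t$, with $\delta_1>0$. Along a bounded trajectory, (3) on a sufficiently large ball gives $\|\dot\varphi\|^2\le Cr$. The condition thus forces infinite cost. Dropping it while keeping the critic of [1] can give an arbitrarily large cost ratio (Example 2). This motivates a different critic problem.

Let $x_0\neq0$. Choose $\lambda,\Gamma>0$ and points $y_1,\dots,y_N\in\Omega\setminus\{0\}$. By Lemma 1 below, any nonzero points close to the origin qualify. Put

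$$s(t):=\|x_0\|^2e^{-\lambda t},\qquad\gamma(t):=\Gamma s(t).$$

For a function $F$ of the state, write

$$\langle F\rangle:=\frac{F(x)}{\|x\|^2+s}+\frac1N\sum_{i=1}^N\frac{F(y_i)}{\|y_i\|^2},$$

where $x$ is the current state. The actor and critic problems are

$$\min_u\ \Lambda(x,u,w)\quad\text{s.t.}\quad z(x,u)\le\gamma, \tag{5}$$

$$\min_{w\in\mathcal W}\ J(w):=2L\,\nu(w)-\langle\hat J(\cdot,w)\rangle. \tag{6}$$

Both are convex and time-varying. The task is to find first-order update rules for them that keep the constraint at all times and make the closed-loop cost close to $H^*(x_0)$.

## IV. Update rules and analysis

Unless stated otherwise, $C$ denotes constants that depend only on the problem data and on $L,\lambda,\Gamma$. Constants denoted $K$ may also depend on $\varphi$ and $\mathcal W$. Neither kind depends on the gains, the initial conditions or the points $y_i$.

### A. Convexity analysis

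The regularity of $H^*$ needed later follows from the assumptions.

**Lemma 1.** There are $c_1,c_2,c_3,\rho>0$ and $\ell_0\in(0,\ell/2)$, depending only on the problem data, with these properties.

(a) On $X$, $c_1\|x\|^2\le H^*\le c_2\|x\|^2$. The set $\{H^*\le2\ell_0\}$ is compact, and $H^*$ is $C^2$ near it.

(b) The set $\Omega$ is open and lies in the interior of $X$. On it, $H^*$ is locally Lipschitz and locally semiconcave.

(c) If $H^*(x)\le\ell/2$, there is a vector $\pi(x)$ with $\|\pi(x)\|\le c_3\|x\|$ and $h(x,\pi(x))\le0$ such that, for $\|\xi\|\le\rho$, one has $x+\xi\in\Omega$ and

$$H^*(x+\xi)\le H^*(x)+\pi(x)^\top\xi+c_3\|\xi\|^2. \tag{7}$$

*Proof.* In this proof, $C$ depends only on the problem data.

By (3), $\min\{\|x\|^2,R^2\}$ changes at a rate of at most $Cr$. A trajectory of finite cost has $\liminf\|x(t)\|=0$. This gives the lower bound in (a) and $\ell>0$. Such a trajectory meets $\partial X$ if it starts outside the interior of $X$, so $\Omega$ lies in that interior. Under $v$, the trajectories from $X$ stay in a compact set on which $r(x,v(x))\le Ck(x)$. Hence $H^*\le CV$ on $X$, which gives the upper bound.

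Let $A=f_x(0)+g(0)v_x(0)$ and $P=V_{xx}(0)\succeq0$. Expanding Assumption 1 at the origin gives $PA+A^\top P\preceq-2c_0I$. Thus $P\succ0$, $A$ is Hurwitz, and (F2) provides $U$ on a small ball. For $x$ near $0$, the feedback that attains the minimum in $h(x,U_x)$ has cost $U(x)$. By (3), no cheaper trajectory can leave the ball, and inside the ball $\dot U\ge-r$. Hence $H^*=U$ near the origin, and (a) holds for small $\ell_0$.

Put $\Omega_0:=\{H^*\le\ell_0\}$. Since $q$ is bounded away from zero outside $\Omega_0$, there is $T_0$ such that no trajectory of cost below $\ell$ avoids $\Omega_0$ for a time $T_0$.

Take $x\in\Omega$ and an $\varepsilon$-optimal input $u$, with $\varepsilon<\ell-H^*(x)$. Its trajectory stays in $\Omega$ and is in $\Omega_0$ at some time $t_1\le T_0$. Also $\int_0^{t_1}\|u\|^2\le2\ell/m_1$. Let $x^y$ be the solution from $y$ under the same input, and put

$$S(y)=\int_0^{t_1}r(x^y,u)\,dt+H^*(x^y(t_1)).$$

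Apply Gronwall's inequality to (1) and its first two variational equations, whose coefficients are bounded by $C(1+\|u\|)$. It shows that $S$ is $C^2$, with derivatives bounded by $C$, on a ball about $x$ whose radius is independent of $x$ and $\varepsilon$. Moreover, $S\ge H^*$ and $S(x)\le H^*(x)+\varepsilon$. Let $\varepsilon\to0$ along a sequence for which the gradients of $S$ at $x$ converge. This gives (7) at every $x\in\Omega$, with some vector $\pi$ of norm at most $C$. Statement (b) follows.

Suppose now that $H^*$ is differentiable at $x$, so that $\pi=H_x^*(x)$. For small $t$, take a $t^2$-optimal input. Then

$$H^*(x(t))-H^*(x)+\int_0^tr\le t^2 .$$

With $I=\int_0^t\|u\|^2$, the Lipschitz property gives $I\le C(t+\sqrt{tI})$, so $I=O(t)$. The state therefore moves by $O(t)$ on $[0,t]$. Expanding the displayed inequality at $x$ gives $t\,h(x,\pi)\le o(t)$, and thus $h(x,\pi)\le0$.

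At other points, take for $\pi(x)$ a limit of gradients at points of differentiability. Both (7) and $h\le0$ pass to the limit. The bound $\|\pi(x)\|\le c_3\|x\|$ holds since $\pi$ is bounded and equals $U_x$ near $0$. Finally, if $H^*(x)\le\ell/2$ and $\rho$ is small, (7) gives $x+\xi\in\Omega$. ∎

The next lemma shows that the critic objective, which rewards only values, also controls the gradient at the current state. Define

$$D(y,w):=H^*(y)-\frac{\hat J(y,w)}{1+\nu(w)},\qquad\kappa(w):=\frac{\nu(w)}{1+\nu(w)},\qquad E(w):=\langle D(\cdot,w)\rangle+L\kappa(w).$$

**Lemma 2.** Let $w\in\mathcal W$, let $\bar w$ be a certificate, and let the current state $x$ lie in $\Omega$.

(a) $D(\cdot,w)\ge0$ on $\Omega$.

(b) $J(w)-J(\bar w)\ge E(w)-E(\bar w)$.

(c) If $H^*(x)\le\ell/2$, then $\|\hat J_x(x,w)-\pi(x)\|^2\le C(\|x\|^2+s)E(w)$.

*Proof.* (a) Nearly optimal trajectories from $y\in\Omega$ stay in $X$ and come arbitrarily close to $0$. Along them, $\frac d{dt}\hat J(\cdot,w)\ge-(1+\nu)r$ for the fixed weight $w$. Integration gives $\hat J(y,w)\le(1+\nu)H^*(y)$.

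(b) The definitions and (4) give

$$\hat J=H^*-D+\kappa\hat J,\qquad|\hat J(y,w)|\le L\|y\|^2/2 . \tag{8}$$

In particular, $\langle\hat J\rangle\le L$. Since $\nu\ge\kappa$,

$$J(w)+\langle H^*\rangle=2L\nu+\langle D\rangle-\kappa\langle\hat J\rangle\ge E(w),$$

and equality holds for $\bar w$.

(c) Put $\zeta=\pi(x)-\hat J_x(x,w)/(1+\nu)$. By (a), (4) and (7),

$$0\le D(x+\xi,w)\le D(x,w)+\zeta^\top\xi+(c_3+L/2)\|\xi\|^2\qquad(\|\xi\|\le\rho).$$

Since $\|\zeta\|\le(c_3+L)R$, one may take $\xi=-c\zeta$ with

$$c=\min\Big\{\frac1{2c_3+L},\frac\rho{(c_3+L)R}\Big\}.$$

This yields $\|\zeta\|^2\le2D(x,w)/c$. The claim follows from $\hat J_x-\pi=\kappa\hat J_x-\zeta$, the bound (4) and $\kappa^2\le\kappa$. ∎

### B. Update rules

Let $\alpha,\beta>0$ be constant gains. The actor has an internal state $a\in\mathbb R^m$, and the input is its projection onto the feasible set of (5):

$$\dot a=-\alpha\Lambda_u(x,a,w),\quad a(0)=0,\qquad u=a-\max\{0,z(x,a)-\gamma\}\frac{g^\top V_x}{\|g^\top V_x\|^2}. \tag{9}$$

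The correction is taken as zero where $g^\top V_x=0$. The critic follows the projected subgradient flow

$$\dot w\in-\beta\,\partial J(w)-\mathcal N_{\mathcal W}(w),\qquad w(0)\in\mathcal W, \tag{10}$$

where $\mathcal N_{\mathcal W}$ is the normal cone.

Two consequences of (10) are used below. At almost every time the normal component is orthogonal to $\dot w$, so $\|\dot w\|\le K\beta$ while $x\in X$. Also, convexity and Lemma 2(b) give, for every certificate $\bar w$ and almost every time with $x\in\Omega$,

$$\frac1{2\beta}\frac d{dt}\|w-\bar w\|^2\le E(\bar w)-E(w). \tag{11}$$

### C. Feasibility and stability analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. For all $\alpha,\beta,\lambda,\Gamma>0$, $x_0\ne0$ and $w(0)\in\mathcal W$, the closed loop (1), (9), (10) has a unique solution on $[0,\infty)$. It satisfies $z(x,u)\le\gamma$ at all times, its cost is finite, and $x(t),u(t)\to0$. If it stays in $X$, then for every $T\ge0$,

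$$\int_T^\infty r\,dt\le C\big(\|x(T)\|^2+s(T)+\|a(T)\|^2/\alpha\big). \tag{12}$$

*Proof.* Where $g^\top V_x=0$, one has $z(x,a)=z(x,v(x))\le0<\gamma$, so $u=a$ nearby. Hence $u$ is feasible and locally Lipschitz in $(x,a,t)$. Apply (F3) with $\Phi$ equal to $2\beta L\nu$ plus the indicator function of $\mathcal W$. This gives a unique local solution. Feasibility yields

$$V(x(t))+\int_T^tk\le V(x(T))+\gamma(T)/\lambda\qquad(t\ge T), \tag{13}$$

so $x$ is bounded.

In the rest of this proof, $C$ may also depend on the critic and on this bound, unless the trajectory stays in $X$. Strong convexity of $p$ and $\|g^\top\hat J_x\|\le C\|x\|$ give

$$\frac d{dt}\|a\|^2\le-\alpha m_1\|a\|^2+\alpha C\|x\|^2 . \tag{14}$$

Thus $a$ is bounded uniformly in $\alpha$, and the solution is global. Since $v(x)$ is feasible, $\|u-v\|\le\|a-v\|$. Therefore $\|u\|\le\|a\|+C\|x\|$ and $r\le C(\|x\|^2+\|a\|^2)$.

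Now (13) and $\|x\|^2\le Ck$ bound $\int_T^\infty\|x\|^2$, and integrating (14) bounds $\int_T^\infty\|a\|^2$. This proves (12) and the finiteness of the cost. Since $x$ is square integrable and $\dot x$ is bounded, $x\to0$. Then (14) gives $a\to0$, and $u\to0$ follows. ∎

### D. Convergence analysis

Define

$$\sigma:=\min_{\|w\|=1}\frac1N\sum_{i=1}^N\frac{|w^\top\varphi(y_i)|}{\|y_i\|^2}.$$

This number is positive exactly when the vectors $\varphi(y_i)$ span $\mathbb R^d$. It does not depend on the trajectory. If the components of $\varphi$ are linearly independent on $\Omega$, it can be made positive with $N=d$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and consider (1), (9), (10) with any $w(0)\in\mathcal W$.

(i) Let $\sigma>0$, and let a certificate $\bar w$ be $\eta$-tight on $\Omega$. For all $\alpha,\beta,\lambda,\Gamma>0$ and $x_0\neq0$, there is a finite time after which

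$$\|w(t)-\bar w\|\le8c_2\eta/\sigma .$$

In particular, if $H^*=\hat J(\cdot,w^*)$ on $X$ for some $w^*\in\mathcal W$, then $w(t)=w^*$ after a finite time.

(ii) There are $\lambda_0,\Gamma_0>0$, depending only on the problem data, with the following property. For $\lambda\le\lambda_0$ and $\Gamma\ge\Gamma_0$ there are $C,\delta_0>0$ and $\theta\in(0,1]$, which depend on the critic only through $L$, and a constant $K>0$, such that the conditions

- $0<H^*(x_0)\le\ell/4$,
- some certificate $\bar w$ is $\eta$-tight on $\{x_0,y_1,\dots,y_N\}$,
- $\alpha\ge\beta^2\ge1$ and $\delta:=\eta+K/\beta\le\delta_0$

imply

$$\int_0^\infty r(x,u)\,dt\le(1+C\delta^\theta)\,H^*(x_0). \tag{15}$$

If $\bar w$ is $\eta$-tight on all of $\Omega$, then (15) holds with $\theta=1$.

*Proof.* (i) By Theorem 1, $x(t)\in\Omega$ after a finite time. From then on, $E(\bar w)\le2c_2\eta$. Evaluating (8) at the points $y_i$ gives $\sigma\|w-\bar w\|\le E(w)+E(\bar w)$. Hence, by (11),

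$$\frac1{2\beta}\frac d{dt}\|w-\bar w\|^2\le4c_2\eta-\sigma\|w-\bar w\| .$$

Whenever $\|w-\bar w\|>8c_2\eta/\sigma$, this distance decreases at a rate of at least $\beta\sigma/2$. This proves the bound. If $H^*=\hat J(\cdot,w^*)$ on $X$, then (F1) shows that $w^*$ is a $0$-tight certificate.

(ii) Write $H_0=H^*(x_0)$, which is comparable to $\|x_0\|^2$, and put

$$\lambda_0=\min\Big\{\frac{m_1}2,\ \inf_{X\setminus\{0\}}\frac q{H^*}\Big\}.$$

Let $\tau\in(0,\infty]$ be the first time at which $H^*(x(t))=2H_0e^{-\lambda t}$. Steps 1 to 3 concern the times up to $\tau$. At these times,

$$H^*(x)\le\ell/2,\qquad\|x\|^2\le(2c_2/c_1)\,s .$$

*Step 1: the actor.* Let $\hat u$ attain the minimum in $h(x,\pi(x))$, and let $a^\circ$ be the unconstrained minimizer of $\Lambda(x,\cdot,w)$. Thus

$$p_u(\hat u)=-g^\top\pi,\qquad p_u(a^\circ)=-g^\top\hat J_x .$$

One has $\|\hat u\|\le\|g\|c_3\|x\|/m_1$, and Assumption 1 bounds $k$ on $X$ by a multiple of $\|x\|^2$. Therefore $z(x,\hat u)\le\Gamma_0s$ for some $\Gamma_0$ depending only on the problem data. For $\Gamma\ge\Gamma_0$ the point $\hat u$ is feasible, so $\|u-\hat u\|\le\|a-\hat u\|$. Put $\tilde a=a-a^\circ$. Since $p_u^{-1}$ is Lipschitz, Lemma 2(c) gives

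$$\|u-\hat u\|^2\le2\|\tilde a\|^2+C\,sE(w). \tag{16}$$

By (14) and $\lambda\le\alpha m_1/2$, one has $\|a\|^2\le Cs$, and hence $\|u\|,\|\dot x\|\le C\sqrt s$. Together with $\|\dot w\|\le K\beta$, this gives $\|\dot a^\circ\|\le K\beta\sqrt s$. Since $\dot a=-\alpha(p_u(a)-p_u(a^\circ))$,

$$\frac d{dt}\|\tilde a\|^2\le-\alpha m_1\|\tilde a\|^2+\frac{K\beta^2}{\alpha}s .$$

Using $\|\tilde a(0)\|\le C\|x_0\|$ and $\alpha\ge\beta^2\ge1$, one obtains

$$\int_0^\tau\|\tilde a\|^2dt\le K\Big(\frac1\alpha+\frac{\beta^2}{\alpha^2}\Big)H_0\le\frac{2K}\beta H_0 . \tag{17}$$

*Step 2: the excess cost.* Define

$$\omega(t):=H^*(x(t))+\int_0^tr-H_0 .$$

This function is locally Lipschitz and nondecreasing, and $\omega(0)=0$. By (7) and Taylor expansion about the minimizer $\hat u$, almost everywhere

$$\dot\omega\le\pi^\top(f+gu)+r\le h(x,\pi)+C\|u-\hat u\|^2\le C\|\tilde a\|^2+C\,sE(w).$$

The last step uses $h(x,\pi)\le0$ and (16). Multiply (11) by $s$. Since $\dot s\le0$ and $\bar w$ is $\eta$-tight at the points $y_i$,

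$$sE(w)\le D(x,\bar w)+c_2\eta s-\frac d{dt}\Big(\frac{s\|w-\bar w\|^2}{2\beta}\Big).$$

Integrate, and use (17) and the boundedness of $\mathcal W$. With a suitable $K$ in the definition of $\delta$, the result is

$$\omega(t)\le C\delta H_0+C\int_0^tD(x(t'),\bar w)\,dt' . \tag{18}$$

*Step 3: propagation of the gap.* Since $\bar w$ is a certificate, $\hat J(x(t),\bar w)\ge\hat J(x_0,\bar w)-\int_0^tr$. Consequently,

$$D(x(t),\bar w)\le D(x_0,\bar w)+\omega(t)\le\eta H_0+\omega(t).$$

The gap along the actual trajectory can thus grow only by the excess cost already incurred. Inserting this into (18) and applying Gronwall's inequality gives

$$\omega(t)\le C_1\delta\,e^{bt}H_0, \tag{19}$$

where $C_1$ and $b$ are constants of type $C$. If $\bar w$ is $\eta$-tight on $\Omega$, the integral in (18) is at most $2\eta H_0/\lambda$. In that case (19) holds with $b=0$.

*Step 4: the infinite horizon.* Let $2C_1\delta_0<1$. Define $T>0$ by $e^{-(b+\lambda)T}=2C_1\delta$, and put $\theta=\lambda/(b+\lambda)$. Then $e^{-\lambda T}=(2C_1\delta)^\theta$.

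For $t\le\min\{\tau,T\}$, (19) gives $\omega(t)\le\frac12H_0e^{-\lambda t}$. Moreover, $\frac d{dt}H^*=\dot\omega-r\le\dot\omega-\lambda H^*$ and $\dot\omega\ge0$. Hence

$$H^*(x(t))\le H_0e^{-\lambda t}+\omega(t)\le\tfrac32H_0e^{-\lambda t},$$

which shows $\tau>T$.

After time $T$, the Lyapunov constraint bounds the cost. By (13), $V(x(t))\le Cs(T)$ for $t\ge T$. For small $\delta_0$ this is below $\min_{\partial X}V$, so the trajectory never leaves $X$. Since $\|x(T)\|^2,\|a(T)\|^2\le Cs(T)$, (12) yields

$$\int_0^\infty r\le H_0+\omega(T)+Cs(T)\le(1+Ce^{-\lambda T})H_0 .$$

This is (15). ∎

**Remark 1.** The supremum in $\nu$ may be replaced by a maximum over finitely many pairs $(y,u)$. Because the slopes of the affine functions are bounded, the pairs can be chosen so that the maximum is at least $\nu-\eta'$ on $\mathcal W$, for any $\eta'>0$. This adds $2L\eta'$ to the right side of (11). The proof then gives (ii) with $\delta=\eta+\eta'+K/\beta$, and (i) with the bound $(8c_2\eta+4L\eta')/\sigma$.

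### E. Polynomial critics

The constants in (15) depend on $L$. To make the excess cost small, the gap must therefore be made small while $L$ stays fixed. The next lemma achieves this at almost every initial state.

**Lemma 3.** For almost every $x_0\in\Omega$ there is $L$ with the following property. For every $\eta>0$, some polynomial without constant and linear terms satisfies the bounds (4), has $\nu=0$, and is $\eta$-tight on $\{x_0\}\cup\Omega_0$, where $\Omega_0=\{H^*\le\ell_0\}$.

*Proof.* By (F4) and $H^*\ge0$, almost every $x_0\in\Omega$ admits a number $M$ such that

$$\psi(y):=H^*(x_0)+H^*_x(x_0)^\top(y-x_0)-M\|y-x_0\|^2$$

satisfies $\psi\le H^*$ on $\mathbb R^n$ and $\{\psi>0\}\subset\Omega$. In particular, $\psi<\ell$.

Take a smooth $\chi$ with $\chi(t)=t$ for $t\le\ell_0$, $0\le\chi'\le1$, and $\chi'=0$ on $[2\ell_0,\infty)$. By Lemma 1(a) and (F1), the function $S_0:=\chi\circ H^*$ is $C^2$ and satisfies $(S_0)_x^\top(f+gu)\ge-r$. Also $0\le S_0\le H^*$, and $S_0=H^*$ on $\Omega_0$.

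Let $\vartheta$ be smooth and compactly supported, with $0\le\vartheta\le1$ and $\vartheta=1$ on $2X$. Consider the slowed system $\dot y=\vartheta(y)(f+gu)$, whose solutions exist in both time directions. Its nonconstant trajectories are time changes of trajectories of (1), and slowing down does not reduce the cost. Hence both $H^*+\int r$ and $S_0+\int r$ are nondecreasing along its trajectories. Define

$$S(\xi):=\sup\Big\{\max\{\psi,S_0\}(y(0))-\int_0^tr\ :\ t\ge0,\ y(t)=\xi\Big\},$$

where the supremum is over trajectories of the slowed system. Then $\max\{\psi,S_0\}\le S\le H^*$, so $S=H^*$ on $\{x_0\}\cup\Omega_0$. By concatenation, $S+\int r$ is nondecreasing along trajectories.

Consider a trajectory whose value in this supremum exceeds $S_0(\xi)$. It must use $\psi$ at its starting point, and its cost is below $\ell$. It also avoids $\Omega_0$. Indeed, if $y(t')\in\Omega_0$, then

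$$\psi(y(0))-\int_0^{t'}r\le H^*(y(t'))=S_0(y(t')),$$

and the value would be at most $S_0(\xi)$. Its duration is therefore at most the time $T_0$ from the proof of Lemma 1.

It follows that $S$ is the supremum of $S_0$ and the functions

$$\xi\mapsto\psi(y(0))-\int_0^tr(y,u),\qquad t\le T_0,\quad\int_0^tp(u)\le\ell,$$

where $(t,u)$ is fixed and $y$ is obtained by solving backward from $y(t)=\xi$. By the variational equations, these functions are uniformly bounded in $C^2(2X)$. Hence $S$ is Lipschitz on $2X$, and $S+\frac{M'}2\|\cdot\|^2$ is convex there for some $M'$. Testing with constant inputs gives

$$S_x^\top(f+gu)+r\ge0\quad\text{for all }u,\text{ almost everywhere in }2X. \tag{20}$$

Now mollify $S$, approximate the result by a polynomial in $C^2(X)$, and subtract its first-order Taylor polynomial at $0$. This produces polynomials $Q_j$ that converge to $S$ uniformly on $X$, and in $C^2$ on a small ball $B$ about $0$. Their gradients are uniformly bounded, and their Hessians are at least $-(M'+1)I$. Thus (4) holds with $L$ independent of $j$.

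Since $f,g,q$ are Lipschitz on $2X$, (20) gives

$$(Q_j)_x^\top(f+gu)+r\ge-o(1)(1+\|u\|)\quad\text{on }X .$$

Outside $B$, the factor $1+\|u\|$ is bounded by a multiple of $r$. On $B$, one has $\|(Q_j)_x-H_x^*\|\le o(1)\|x\|$, so by (3) the left side is at least $-o(1)r$. The violations $\nu_j$ of $Q_j$ therefore tend to zero.

The polynomials $Q_j/(1+\nu_j)$ satisfy (4) and have zero violation. Their ratio to $H^*$ tends to one uniformly on the nonzero points of $\{x_0\}\cup\Omega_0$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $\lambda\le\lambda_0$, $\Gamma\ge\Gamma_0$ and points $y_i\in\Omega_0\setminus\{0\}$. For every $\varepsilon>0$ there are $L$, a degree $\bar d$, a gain $\beta_0\ge1$ and a set $Z$ of Lebesgue measure at most $\varepsilon$ with the following property. Let $\varphi$ consist of the monomials of degrees $2,\dots,\bar d$, and let $\mathcal W$ consist of all weights satisfying (4). Then

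$$\int_0^\infty r(x,u)\,dt\le(1+\varepsilon)H^*(x_0)$$

for all $\beta\ge\beta_0$, $\alpha\ge\beta^2$ and $w(0)\in\mathcal W$, and all $x_0\notin Z$ with $0<H^*(x_0)\le\ell/4$.

*Proof.* The set $\mathcal W$ is compact and convex and contains $0$. For $x\in\Omega\setminus\{0\}$, let $\eta_{L,\bar d}(x)$ be the infimum of those $\eta$ for which some certificate is $\eta$-tight on $\{x\}\cup\Omega_0$. It is an infimum of continuous functions of $x$, hence measurable, and it is nonincreasing in $L$ and $\bar d$.

The set $\Omega$ is bounded. By Lemma 3, one can therefore fix $L$ such that $\eta_{L,\bar d}\to0$ as $\bar d\to\infty$, outside a set of measure at most $\varepsilon/2$. This fixes $C,\theta,\delta_0$ in Theorem 2(ii), independently of $\bar d$. Choose $\delta_*\in(0,\delta_0]$ with $C\delta_*^\theta\le\varepsilon$. Next choose $\bar d$ such that $\eta_{L,\bar d}<\delta_*/2$ outside a further set of measure at most $\varepsilon/2$. This fixes $K$. With $\beta_0=\max\{1,2K/\delta_*\}$, the claim follows from (15). ∎

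If $H^*$ is radially unbounded, every bounded set of initial states lies in $\{H^*\le\ell/4\}$ once $X$ is large enough.

## V. Case study and discussion

The following examples are analytical.

**Example 1 (the case study of [1]).** Let

$$\dot x_1=-x_1-x_2^2,\qquad\dot x_2=x_1x_2+u,\qquad r=\|x\|^2+u^2/4,$$

with $V=\|x\|^2/2$, $v=-x_1-x_2$ and $k=0.1\|x\|^2$. Both assumptions hold. Substitution into $h=0$ gives $H^*=\|x\|^2/2$, with optimal feedback $-2x_2$. Take $\hat J=x^\top Px$ with $0\preceq P\preceq I$, and three points $y_i$ on distinct lines through the origin.

By Theorem 2(i), $P(t)=I/2$ after a finite time, for all gains and all $x_0\neq0$. With the tuning of Theorem 2(ii), the relative excess cost is $O(1/\beta)$ uniformly on $0<\|x_0\|\le R/2$.

**Example 2 (why the critic is changed).** Let $\dot x=u$ in $\mathbb R^2$ and $r=x_1^2+M^2x_2^2+\|u\|^2$ with $M\ge1$. Take $V=k=\|x\|^2/2$ and $v=-x$. Then $H^*=x_1^2+Mx_2^2$, and the optimal feedback satisfies $z\le0$. The regressor $\varphi=(x_1^2,\sqrt2x_1x_2,x_2^2)^\top$ gives $\hat J=x^\top Px$, so the critic class contains $H^*$.

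With a barrier $B$, a barrier weight $\mu$ and a window of length $T$ truncated at time zero, the rules of [1] read

$$\dot u=-\alpha(t)\big(2Px+2u+\mu B'(z-\gamma)x\big),\qquad\dot P=-2\beta(t)\int_{\max\{0,t-T\}}^t\Lambda\,(xu^\top+ux^\top)\,d\tau .$$

Start from $x_0=(1,M^{-1/2})^\top$, $u(0)=-x_0$ and $P(0)=0$, and let $\xi\perp x_0$. Along any strictly feasible solution on $[0,\infty)$ with locally bounded gains, the quantities $\xi^\top x$, $\xi^\top u$ and $\xi^\top Px_0$ satisfy a homogeneous linear Volterra system with zero initial data. They vanish by Gronwall's inequality.

Thus $x(t)=c(t)x_0$ with $c(0)=1$, and the cost is

$$\int_0^\infty\big((1+M)c^2+(1+1/M)\dot c^2\big)dt\ge\sqrt M .$$

Since $H^*(x_0)=2$, the cost ratio is at least $\sqrt M/2$ for every choice of gains. For (9) and (10), with $\mathcal W$ containing the exact weights, Theorem 2(ii) brings the ratio arbitrarily close to one.

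**Example 3 (the linear order in $\eta$).** For $0<\varepsilon\le1/2$, let

$$\dot x_1=-x_1,\qquad\dot x_2=u,\qquad r=\|x\|^2+u^2-\varepsilon x_1^2\sin(x_2/\sqrt\varepsilon).$$

Take $V=k=\|x\|^2/2$, $v=-x_2$, $R=3$, $\varphi=(x_1^2,x_2^2)^\top$ and $\mathcal W=[0,1]^2$. The utility lies within factors $1\pm\varepsilon$ of $\|x\|^2+u^2$, whose value function is $x_1^2/2+x_2^2$. Hence $(1-\varepsilon)(x_1^2/2+x_2^2)$ is a certificate that is $2\varepsilon$-tight on $\Omega$.

From $x_0=(1,0)^\top$, the actor (9) applies $u\equiv0$ whatever the critic does, at cost $1/2$. On the other hand, the trajectory $x_2=\sqrt\varepsilon(e^{-t}-e^{-2t})/12$ costs at most

$$\frac12+\frac\varepsilon{576}-\frac\varepsilon{288},$$

by $\sin y\ge y/2$ on $[0,1]$. The cost ratio is thus at least $1+\varepsilon/288$. The second derivatives of the data on $X$ are bounded uniformly in $\varepsilon$. No bound of order $o(\eta)$ can therefore hold uniformly over such problems for this actor, under any critic rule.

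The results have some limits. Evaluating $\nu$ is a global maximization, and the finite test set of Remark 1 may be exponentially large. Theorem 3 uses a weight set defined by infinitely many convex constraints and gives no explicit bounds on $L$ or the degree. On its exceptional set, only the guarantees of Theorem 1 are asserted.

## VI. Conclusion

For smooth, nondegenerate problems with a known model, Lyapunov-constrained ADP can be tied to the original optimal control problem without persistent excitation. The critic raises a lower bound at the current state, which controls the gradient used by the actor, while the Lyapunov constraint bounds the tail of the cost. Under a static rank condition, a critic class that contains the value function recovers it in finite time. On a sublevel set and with suitable tuning, one lower bound that is nearly tight at finitely many points suffices for a nearly optimal total cost. Polynomials supply such a bound at almost every initial state of that set.

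## References

[1] T. Göhrt, P. Osinenko, S. Streif, "Adaptive dynamic programming using Lyapunov function constraints," arXiv:2610.12110.

[2] K. G. Vamvoudakis, F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[3] R. Kamalapurkar, P. Walters, W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

[4] P. Osinenko, "Continuous-time critic as a Lyapunov function: Projected adaptation and cart-pole stabilization," arXiv:2610.09988.

[5] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, 1993.

[6] D. P. de Farias, B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

[7] E. Pauwels, D. Henrion, J.-B. Lasserre, "Positivity certificates in optimal control," arXiv:1605.02452.

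[8] M. Jones, M. M. Peet, "Polynomial approximation of value functions and nonlinear controller design with performance bounds," arXiv:2010.06828.

[9] J. Liu, "Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations," arXiv:2603.19545.

[10] K. Kunisch, D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981.

[11] K. Kunisch, D. Vásquez-Varas, "Convergence of machine learning methods for feedback control laws: averaged feedback learning scheme and data driven methods," arXiv:2407.18403.

[12] B. O'Donoghue, Y. Wang, S. Boyd, "Min-max approximate dynamic programming," *Proc. IEEE CACSD*, 2011.

[13] B. Lincoln, A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

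[15] R. A. Freeman, P. V. Kokotović, *Robust Nonlinear Control Design*. Birkhäuser, 1996.

[16] P. Cannarsa, C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[17] P. Bernard, "Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds," *Ann. Sci. École Norm. Sup.*, vol. 40, 2007.

[18] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[19] A. J. van der Schaft, "On a state space approach to nonlinear $H_\infty$ control," *Systems Control Lett.*, vol. 16, 1991.

[20] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
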